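# Quasi-polymatroids that cannot be assembled from polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether concave polyhedral gross-substitutes functions (GS-functions) can be built from polymatroidal ones (PM-functions) by changes of units, convolution and the use of auxiliary goods. They cannot. For every $m\ge3$ we give a monotone GS-function of $5m$ goods which is not obtained in this way, even when all GS-functions of fewer than $4m$ goods are added to the building blocks. On the other hand, every down-monotone quasi-polymatroid is a limit of weighted projections of polymatroids. In each fixed dimension $n\ge 18$, the worst-case relative error attainable with polymatroids on $N$ elements is of exact order $N^{-1/2}$. The lower bound holds for any number of polymatroids and of auxiliary goods.

## 1. Introduction

Polymatroids stand behind most known examples of gross substitution. For the valuations of Kelso and Crawford [9], given on the Boolean cube, the GS property is the same as polymatroidness. With several units of each good it is weaker [4,11]. Danilov, Koshevoy and Lang [4] showed that a concave polyhedral function on the orthant is a GS-function exactly when its affinity areas are quasi-polymatroids. These are polyhedra whose edges exchange one good against another at an arbitrary rate, whereas in a polymatroid the rate is one for one. They concluded that PM-functions form a proper subclass of GS-functions.

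Their examples leave open the possibility that the difference is only one of units. These examples come from PM-functions by selling goods in packs of various sizes and by aggregating consumers. So do the polytopes of networks with gains, if intermediate goods are allowed. Two later results point the same way. Fujishige, Makino, Takabatake and Kashiwabara [6] proved that a face of a quasi-polymatroid whose normal has full support is a base polyhedron, up to a scaling of the axes (see also [8]). Baldwin, Klemperer and Lock [2] represent concave substitutes valuations by elementary bids with arbitrary rates of exchange, although some of these bids must be counted negatively. One might thus hope to sharpen [4] to the statement that every polyhedral GS-function is assembled from rescaled PM-functions.

We show that this is false, and that no bound on the size of further building blocks repairs it. For each $m\ge3$ we construct an explicit quasi-polymatroid on $5m$ goods which cannot be assembled from polymatroids of any size and quasi-polymatroids on fewer than $4m$ goods. The number of blocks, the pack sizes and the number of auxiliary goods are unrestricted. It follows that new GS-functions appear in infinitely many dimensions.

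We then determine what can be saved by approximation. A down-monotone quasi-polymatroid on $n$ goods is approximated by the weighted projection of one polymatroid on $N\ge n(1+\ln n)$ elements, with relative error $O(\sqrt{n(1+\ln n)/N})$. For our example the best error is of order $1/N$. For each fixed $n\ge18$, the worst case over all down-monotone quasi-polymatroids is of order $N^{-1/2}$.

The closest earlier results concern the construction of PM-functions themselves. Ostrovsky and Paes Leme [12] showed that endowed assignment valuations do not give all GS-functions on the cube. Balkanski and Paes Leme [3] and Husić, Loho, Smith and Végh [7] proved such limitations for constructions that start from matroids. Their counterexamples are PM-functions, so they are among our permitted blocks. Živný, Cohen and Jeavons [14] showed that auxiliary variables do not reduce all submodular set functions to binary ones. As in [7], we use uncrossing to sort the auxiliary goods into disjoint classes. The obstruction we reach is of another kind. The share of each block would have to be spread uniformly over all scales of prices, and a finite polymatroid cannot do this.

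## 2. Assembled functions

We follow the notation of [4]. Let $I$ be a finite set of goods. Bundles lie in $\mathbb R\otimes I$, and prices $p\in\mathbb R^I$ are linear functions of bundles. The support function of a polyhedron $P$ is $h_P(p)=\sup_{x\in P}p(x)$.

A polyhedron is a *quasi-polymatroid* if the tangent space of each face is spanned by vectors $\alpha\otimes i-\alpha'\otimes j$ with $\alpha,\alpha'\ge0$. It is a *polymatroid* if these vectors can be chosen among the roots $1\otimes i$ and $1\otimes i-1\otimes j$. Thus generalized polymatroids are included. The *cells* of a concave polyhedral function $F$ are the nonempty sets $\operatorname{Argmax}(F-p)$. We call $F$ a *GS-function* if its cells are quasi-polymatroids, and a *PM-function* if they are polymatroids. By Theorems 1 and 2 of [4], the first condition is gross substitution on every box, and it is plain gross substitution for functions on the positive orthant.

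We use two known facts.

**(F1)** A nonempty polyhedron $P$ is a quasi-polymatroid if and only if $h_P$ is submodular [4, Corollary 3].

**(F2)** If $Q$ is a polymatroid, $u\ge0$ and $h_Q(u)<\infty$, then
$$h_Q(u)=\int_0^\infty h_Q(\mathbf 1_{\{u>t\}})\,dt .$$

The second is the greedy formula. At a maximizer of $u$ the feasible directions are generated by roots and their negatives, so this point maximizes every $\mathbf 1_{\{u>t\}}$ as well. In particular, (F2) applies to $Q=\{y\ge0: y(S)\le\rho(S)\text{ for all }S\}$, where $\rho$ is monotone, submodular and $\rho(\emptyset)=0$. In that case $h_Q(\mathbf 1_S)=\rho(S)$ [5].

A *packing map* is a linear map $A:\mathbb R\otimes E\to\mathbb R\otimes J$ with $A(1\otimes e)=w_e\otimes g(e)$, where $w_e>0$ and $g(e)\in J$. One unit of $e$ is a pack of $w_e$ units of the good $g(e)$.

**Definition 1.** Let $F_\nu$ be finitely many GS-functions on the spaces $\mathbb R\otimes E_\nu$. Let $E$ be the disjoint union of the $E_\nu$, let $H$ be a finite set of auxiliary goods, and let $A:\mathbb R\otimes E\to\mathbb R\otimes(I\cup H)$ be a packing map. The function
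$$F(x)=\sup\Big\{\sum_\nu F_\nu(y_\nu):\ Ay=(x,0)\Big\}$$
is *assembled* from the *blocks* $F_\nu$, provided it is somewhere finite and nowhere $+\infty$. Likewise, the polyhedron
$$P=\Big\{x:\ (x,0)\in A\Big(\prod_\nu Q_\nu\Big)\Big\}$$
is assembled from the quasi-polymatroids $Q_\nu$.

In economic terms, the blocks are the divisions of a firm. Each division deals in its own pack sizes, and the auxiliary goods must balance within the firm.

**Examples.**

(1) Convolution and changes of units are assemblies with $H=\emptyset$. A block reduced to a single point provides an endowment.

(2) Let $\varphi$ be concave and polyhedral, and let all $w_i>0$. The function $\varphi(\sum w_ix_i)$ on the orthant is assembled from the single PM-function $\varphi(\sum y_i)$.

(3) The polymatroid $\{(-y,y):0\le y\le1\}$ with two pack sizes is an arc with a capacity and a gain. Hence networks with gains are assembled from PM-functions. This remains so if arbitrary PM-functions are attached to their nodes.

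Assembly is transitive, since a composition of packing maps is a packing map.

**Lemma 1.** *Every cell of an assembled function is assembled from cells of its blocks.*

**Proof.** The cell $\operatorname{Argmax}(F-p)$ is the image of the set of maximizers of $\sum F_\nu(y_\nu)-(p,0)(Ay)$, under the constraint that the $H$-part of $Ay$ vanishes. By linear programming duality, $p$ extends to a price $X$ on $I\cup H$ with the following property. The constrained maximizers are exactly the unconstrained maximizers of $\sum F_\nu(y_\nu)-X(Ay)$ that satisfy the constraint. The unconstrained maximizers form a product of cells. $\square$

**Definition 2.** An assembled polyhedron is of *type* $(N,m)$ if each of its blocks is either a polymatroid on at most $N$ goods or a quasi-polymatroid on fewer than $4m$ goods. The number of blocks and the set $H$ are arbitrary.

A polytope $P$ in the positive orthant is *down-monotone* if $0\le x'\le x\in P$ implies $x'\in P$. We say that $P'$ is an *$\varepsilon$-approximation* of $P$ if $P\subset P'\subset(1+\varepsilon)P$. Below, $\gamma_m>0$ depends only on $m$.

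**Theorem 1.** *For every $m\ge3$ there is a rational down-monotone quasi-polymatroid $P_m$ on $5m$ goods with the following properties.*

(a) *For every $N\ge1$, an $\varepsilon$-approximation of $P_m$ of type $(N,m)$ has $\varepsilon\ge\gamma_m/N$.*

(b) *For every $K\ge1$, some packing image of a polymatroid on $5mK$ goods is a $(4/K)$-approximation of $P_m$.*

**Theorem 2.**

(a) *Let $P$ be a down-monotone quasi-polymatroid on $n$ goods, and let $K\ge1$. Some packing image of a polymatroid on at most $nK$ goods is an $\varepsilon$-approximation of $P$, where*
$$1+\varepsilon=\Big(1+\sqrt{(1+\ln n)/K}\Big)^2 .$$

(b) *For every $m\ge3$ and $N\ge1$ there is a down-monotone quasi-polymatroid on $6m$ goods all of whose $\varepsilon$-approximations of type $(N,m)$ have $\varepsilon\ge\gamma_m/\sqrt N$.*

Taking $m=3$ and adding goods whose quantity is always zero, we see that the order $N^{-1/2}$ is exact in every fixed dimension $n\ge18$.

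**Corollary 1.** *For every $m\ge3$ there is a monotone concave polyhedral GS-function on the orthant of $5m$ goods, with integral cells, which is not assembled from PM-functions and GS-functions of fewer than $4m$ goods.*

**Proof.** For $x\ge0$ put $F(x)=\max\{\sum y_i: y\in P_m,\ y\le x\}$. This is the convolution of a linear function on $P_m$ with the indicator function of the orthant. Its cells are therefore sums of quasi-polymatroids, and they are quasi-polymatroids by (F1). The cell at the price $\mathbf 1$ is $P_m$. By Lemma 1 and Theorem 1(a), $F$ is not assembled from the given blocks. The cells are rational and pointed, so a dilation makes them integral. $\square$

**Corollary 2.** *For every $m\ge3$ there are an $n$ with $4m\le n\le5m$ and a GS-function of $n$ goods which is not assembled from PM-functions and GS-functions of fewer than $n$ goods.*

**Proof.** Otherwise repeated substitution would contradict Corollary 1. $\square$

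We prove the lower bounds in Sections 3–5 and the upper bounds in Section 6.

## 3. Grids

Both lower bounds rest on one finite list of bundles and prices. Fix $m\ge3$ and an integer $k\ge1$. The goods are pairs $(s,i)$ of a *row* $s\in\{a,b,c,d_0,d_1,d_k\}$ and a *column* $i\in\{1,\dots,m\}$. There are $5m$ goods when $k=1$, and $6m$ otherwise.

We define *grids* $G_0$ and $G_\kappa$ for $\kappa\in\{1,k\}$. Each grid has *bands*, which are sets of rows, and a *base price*.

- The bands of $G_0$ are $\{a\},\{b\},\{c\},\{d_0\}$. Its base price is $1$ on these four rows.
- The bands of $G_\kappa$ are $\{a\},\{b,c\},\{d_\kappa\}$. Its base price is $1+1/\kappa$ on the rows $a$ and $d_\kappa$, is $1$ on the row $b$, and is $1/\kappa$ on the row $c$.

On the remaining rows the base price is zero. The last band of a grid is called *diagonal*.

Fix a grid, and let $\ell\in\{3,4\}$ be its number of bands. A *square* $(\beta,i)$ consists of the goods in the band $\beta$ and the column $i$. A *line* is a band or a column, regarded as a set of squares. The base prices in every square add up to the same number $\omega\le2$. For a set $S$ of squares, let $p_S$ be the base price with the prices of the goods in $S$ doubled.

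Let $x^{\beta i}$ contain one unit of each good of the grid that lies neither in the band $\beta$ nor in the column $i$, and nothing else. We say that it *covers* the squares outside these two lines. Then
$$p_S(x^{\beta i})=\omega(\ell-1)(m-1)+\omega\,\#\{\text{squares of }S\text{ covered by }x^{\beta i}\}.\tag{1}$$
When $\beta$ is diagonal, the bundle $x^{\beta i}$ does not depend on the grid. We denote it by $x^i$. It consists of the goods in the rows $a,b,c$ outside the column $i$.

Finally, let $\sigma^\kappa$ be the base price of $G_\kappa$ with the row $b$ doubled.

**Definition 3.** The *test bundles* are the $x^{\beta i}$ of all the grids. The *test pairs* are the pairs $(p_L,x^{\beta i})$, where $L$ is a line of the same grid other than $\beta$ and $i$, and the pairs $(\sigma^\kappa,x^i)$. A polyhedron $P$ *passes the test with error $\varepsilon$* if it contains the test bundles and $h_P(p)\le p(x)+\varepsilon$ for every test pair $(p,x)$.

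Every test pair satisfies $0\le p\le4$ and $p(x)\le6m$.

**Proposition 1.** *There is a constant $C_m$, depending only on $m$, such that a polyhedron of type $(N,m)$ can pass the test with error $\varepsilon$ only if*
$$C_m\,\varepsilon\,(k+N/k)\ge1 .$$

The idea is as follows. The grid $G_0$ forces every block to have the same share in the rows $a$, $b$ and $c$. The grid $G_\kappa$ forces its share in the row $a$ to be the sum of its shares in the rows $b$ and $c$, taken at lower prices. A small block can have no share at all. The share of a polymatroid is a step function of the price level, and it cannot satisfy both relations.

## 4. Shares of the blocks

In this section we prove Proposition 1. Let $P$ be assembled from blocks $Q_\nu$, be of type $(N,m)$, and pass the test with error $\varepsilon$. We call a block *small* if it is not a polymatroid on at most $N$ goods, and *polymatroidal* otherwise. The constants in $O(\varepsilon)$ depend only on $m$. This is legitimate because the number of operations performed below is bounded in terms of $m$.

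### 4.1. Tight prices

For a price $X$ on $I\cup H$, put $u_e=w_eX_{g(e)}$ and
$$W(X)=\sum_\nu h_{Q_\nu}(u|_{E_\nu}).$$
The map $X\mapsto u$ preserves $\vee$ and $\wedge$, so $W$ is submodular by (F1). We call $X|_I$ the *visible part* of $X$, and write $X(x)$ for $X(x,0)$. Clearly $W(X)\ge X(x)$ for $x\in P$.

If $h_P(p)$ is finite, duality gives an $X$ with visible part $p$ and $W(X)=h_P(p)$. When $p\ge0$ we may take $X\ge0$. Indeed $W(X\wedge0)\ge0$, so submodularity gives $W(X\vee0)\le W(X)$. From now on all prices are nonnegative.

We say that $X$ is *tight* at a test bundle $x$ if $W(X)\le X(x)+O(\varepsilon)$. The following two rules are immediate from submodularity and the inequality $W(X)\ge X(x)$.

**(T1)** If $X$ and $Y$ are tight at $x$, then so are $X\vee Y$ and $X\wedge Y$.

**(T2)** If $X$ is tight at $x$ and $X(x)=X(x')$, then $X$ is tight at $x'$.

For each test bundle $x$, fix $y^x\in\prod Q_\nu$ with $Ay^x=(x,0)$. Let $\mathcal B$ be the direct sum of one copy of $L^1(0,\infty)$ for each polymatroidal block and one copy of $\mathbb R$ for each small block. We give it the sum of the norms. The *total* of an element of $\mathcal B$ is the sum of the integrals of its function components and of its real components. We write $\approx$ for equality in $\mathcal B$ up to $O(\varepsilon)$.

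Define $\Phi_x(X)\in\mathcal B$ by
$$\Phi_x(X)_\nu(t)=\sum_{e\in E_\nu,\ u_e>t}y^x_e\quad(\nu\text{ polymatroidal}),\qquad \Phi_x(X)_\nu=\sum_{e\in E_\nu}u_ey^x_e\quad(\nu\text{ small}).$$
Its total is $X(x)$. It is a sum of terms each of which depends on one coordinate of $X$. In particular it is modular in $X$.

**(T3)** If $X$ is tight at $x$ and at $x'$, then $\Phi_x(X)\approx\Phi_{x'}(X)$.

To see this, let $\Phi(X)$ have the components $t\mapsto h_{Q_\nu}(\mathbf 1_{\{u>t\}})$ for the polymatroidal blocks and $h_{Q_\nu}(u)$ for the small ones. It dominates $\Phi_x(X)$ pointwise, and by (F2) its total is $W(X)$. Hence $\|\Phi(X)-\Phi_x(X)\|=W(X)-X(x)=O(\varepsilon)$. The same holds for $x'$.

Put
$$\Delta(X)=\Phi_{x^2}(X)-\Phi_{x^1}(X).$$
We call $X$ *neutral* if it is tight at all of $x^1,\dots,x^m$. In that case $\Delta(X)\approx0$. By (T2), $X$ is neutral as soon as it is tight at one $x^i$ and its visible part is constant on each row.

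### 4.2. Frames

**Definition 4.** Let $s\in\{a,b,c\}$ and $\alpha>0$. Prices $Y_1,\dots,Y_m$ form an *$(s,\alpha)$-frame* if the following hold.

(i) There is a price $\pi$ on $I$, constant on each row and equal to $\alpha$ on the row $s$, such that the visible part of $Y_i$ is $\pi$ with the coordinate $(s,i)$ doubled.

(ii) $Y_i$ is tight at $x^j$ for all $j\ne i$.

(iii) $\bigvee_iY_i$ is neutral.

The next lemma allows us to compare different grids, whatever prices they give to the auxiliary goods.

**Lemma 2.** *If $(Y_i)$ and $(Y_i')$ are $(s,\alpha)$-frames, then $\Delta(Y_1)\approx\Delta(Y_1')$.*

**Proof.** Put $T=\bigvee_iY'_i$. The price $Y_1\vee T$ is tight at $x^2$, and its visible part is constant on rows. So it is neutral, as is $T$. By modularity, $\Delta(Y_1)\approx\Delta(Y_1\wedge T)$.

For $i\ne1$, the price $Y_1\wedge Y'_i$ is tight at $x^j$ for $j\notin\{1,i\}$, and its visible part is $\pi\wedge\pi'$. So it is neutral, and so is $V=\bigvee_{i\ne1}(Y_1\wedge Y'_i)$. The price $Y_1\wedge Y'_1\wedge V$ is tight at $x^2$ and has visible part $\pi\wedge\pi'$, so it is neutral too.

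Since $Y_1\wedge T=(Y_1\wedge Y_1')\vee V$, modularity gives $\Delta(Y_1)\approx\Delta(Y_1\wedge Y_1')$. The right-hand side is symmetric in the two frames. $\square$

**Lemma 3.** *For each grid there are prices $Y_{\beta i}$ with visible parts $p_{\{(\beta,i)\}}$, and an element $\delta\in\mathcal B$, with the following properties.*

(a) *If $\beta$ is not diagonal, then $Y_{\beta i}$ is tight at $x^j$ for $j\ne i$, the price $\bigvee_iY_{\beta i}$ is neutral, and $\Delta(Y_{\beta1})\approx\delta$.*

(b) *For the grid $G_0$ we have $\sum_{\nu\ \mathrm{small}}|\delta_\nu|=O(\varepsilon)$.*

**Proof.** In this proof, test bundles are those of the given grid. For each line $L$, choose $X_L$ with visible part $p_L$ and $W(X_L)=h_P(p_L)$. It is tight at $x^{\beta i}$ whenever $L\notin\{\beta,i\}$.

*Step 1: a bottom and a top.* Let $L$ and $L'$ be distinct parallel lines. There are at least three lines in each direction, so $X_L$ and $X_{L'}$ are tight at a common test bundle. The visible part of $X_L\wedge X_{L'}$ is $p_\emptyset$. By (1) and (T2), this meet is tight at every test bundle. Let $X^-$ be the join of all these meets. It is tight at every test bundle as well.

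Next put $T_L=\bigvee_{L'\ne L}X_{L'}$. Suppose that $L$ is a band $\beta$, and take two columns $i\neq j$. The join of the $X_{L'}$ with $L'\notin\{\beta,i\}$ is tight at $x^{\beta i}$. Its visible part doubles every square except $(\beta,i)$. By (1) and (T2), it is also tight at $x^{\beta j}$. The price $X_i$ is tight at $x^{\beta j}$ too, hence so is $T_\beta$. The visible part of $T_\beta$ doubles all the squares, so $T_\beta$ is tight at every test bundle. The same argument applies to columns. Therefore
$$X^+=X^-\vee\bigwedge_LT_L$$
is tight at every test bundle.

*Step 2: sorting the goods.* Let $g\in I\cup H$ satisfy $X^+_g>X^-_g$. Then $X^+_g$ is the second largest of the numbers $(X_L)_g$. By the definition of $X^-$, at most one band and at most one column have $(X_L)_g>X^-_g$. So there are exactly one such band $\beta$ and one such column $i$, and both of their values are at least $X^+_g$. We *assign* $g$ to the square $(\beta,i)$.

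For a set $S$ of squares, let $X[S]$ equal $X^+$ on the goods assigned to $S$, and $X^-$ elsewhere. The map $S\mapsto X[S]$ turns unions and intersections into joins and meets. For a line $L$ we have
$$X[L]=(X_L\vee X^-)\wedge X^+ .$$
Hence $X[L]$ is tight at $x^{\beta i}$ for $L\notin\{\beta,i\}$, and $X[S]$ has visible part $p_S$.

A square $q=(\beta,i)$ is the intersection of its two lines. So $X[q]$ is tight at every test bundle that covers $q$. The complement $\bar q$ is the union of the other lines. So $X[\bar q]$ is tight at $x^{\beta i}$, and by (T2) at every test bundle that does not cover $q$.

*Step 3: comparing the squares.* Put $\theta_q(x)=\Phi_x(X[q])-\Phi_x(X^-)$. Different squares are assigned disjoint sets of goods, so
$$\Phi_x(X[S])=\Phi_x(X^-)+\sum_{q\in S}\theta_q(x).\tag{2}$$
In particular, $\theta_q(x)=\Phi_x(X^+)-\Phi_x(X[\bar q])$. These two expressions for $\theta_q$ and (T3) show that, up to $O(\varepsilon)$, the element $\theta_q(x)$ depends only on whether $x$ covers $q$. Choose $x$ covering $q$ and $x'$ not covering it, and put $\delta_q=\theta_q(x)-\theta_q(x')$.

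Let $\beta\ne\beta'$ and $i\ne j$. The price $X[\beta]$ is tight at $x^{\beta'i}$ and $x^{\beta'j}$, so (2) and (T3) give $\delta_{(\beta,i)}\approx\delta_{(\beta,j)}$. The price $X[j]$ is tight at $x^{\beta i}$ and $x^{\beta'i}$, which gives $\delta_{(\beta,j)}\approx\delta_{(\beta',j)}$. Thus all the $\delta_q$ agree up to $O(\varepsilon)$. Let $\delta$ be one of them, and put $Y_{\beta i}=X[(\beta,i)]$.

If $\beta$ is not diagonal, then $x^j$ covers $(\beta,i)$ exactly when $j\ne i$. Moreover $\bigvee_iY_{\beta i}=X[\beta]$ is neutral. This proves (a).

The grid $G_0$ has $4m$ squares, while a small block $\nu$ involves fewer than $4m$ goods $g(e)$. So there is a square $q$ to which none of these goods is assigned, and then $(\delta_q)_\nu=0$. Consequently
$$\sum_{\nu\ \mathrm{small}}|\delta_\nu|\le\sum_q\|\delta-\delta_q\|=O(\varepsilon).\qquad\square$$

### 4.3. Step functions

For $0<\eta\le1$ and a function $\mu$ on $(0,\infty)$, put
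$$R_\eta\mu(t)=\mu\Big(\frac t{1+\eta}\Big)-\mu(t)-\mu\Big(\frac t\eta\Big).$$
The function $1/t$ is annihilated by every $R_\eta$. The next lemma measures how badly a step function imitates it. All norms are those of $L^1(0,\infty)$.

**Lemma 4.** *Let $\mu$ be a step function with at most $N$ jumps which vanishes for large $t$. Then*
$$\|\mu\|\le\frac2\eta\|R_\eta\mu\|+N\eta\,\|R_1\mu\| .$$

**Proof.** Put $M(s)=\int_s^{2s}|\mu|$. We have $\int_{2s}^{4s}|R_1\mu|\ge2M(s)-2M(2s)$. Summing over $s,2s,4s,\dots$, we obtain
$$M(s)\le\tfrac12\|R_1\mu\|\qquad\text{for all }s>0.\tag{3}$$

Put $\lambda=1+\eta$. Let $\Omega$ be the union of the intervals $[v/\eta,\lambda v/\eta]$, where $v$ runs over the jumps of $\mu$. For $s\notin\Omega$ we have $\mu(\eta s/\lambda)=\mu(\eta s)$, that is, $\mu(s)=-R_\eta\mu(\eta s)$. So the integral of $|\mu|$ outside $\Omega$ is at most $\|R_\eta\mu\|/\eta$.

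On $\Omega$ we use the telescoping identity
$$\mu(s)=\sum_{j\ge1}R_\eta\mu(\lambda^js)+\sum_{j\ge1}\mu(\lambda^js/\eta).$$
The first sum has norm at most $\|R_\eta\mu\|\sum_{j\ge1}\lambda^{-j}=\|R_\eta\mu\|/\eta$. For the second, take an interval $[z,\lambda z]$ and put $z'=\lambda z/\eta$. The integral of the absolute value of the second sum over this interval is at most
$$\eta\sum_{j\ge1}\lambda^{-j}\int_{\lambda^{j-1}z'}^{\lambda^jz'}|\mu|\ \le\ \eta\int_{z'}^\infty\frac{z'}t|\mu(t)|\,dt\ \le\ \eta\sum_{j\ge0}2^{-j}M(2^jz').$$
By (3), this is at most $\eta\|R_1\mu\|$. The set $\Omega$ is a union of at most $N$ such intervals. $\square$

**Proof of Proposition 1.** Apply Lemma 3 to $G_0$. It gives an $(s,1)$-frame $(Y_{si})_i$ for each $s\in\{a,b,c\}$. Put $\mu=\Delta(Y_{a1})$. Then $\Delta(Y_{s1})\approx\mu$ for all three rows, and the small components of $\mu$ have norm $O(\varepsilon)$ in all. The total of $\mu$ is $Y_{a1}(x^2)-Y_{a1}(x^1)=1$. Each polymatroidal component $\mu_\nu$ is a step function with at most $N$ jumps which vanishes for large $t$.

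For $0<\alpha\le2$, the prices $\alpha Y_{si}$ form an $(s,\alpha)$-frame. On a polymatroidal block we have $\Delta(\alpha Y)_\nu(t)=\Delta(Y)_\nu(t/\alpha)$. By Lemma 2, every $(s,\alpha)$-frame $(Y_i)$ therefore satisfies
$$\sum_{\nu\ \mathrm{polymatroidal}}\big\|\Delta(Y_1)_\nu-\mu_\nu(\cdot/\alpha)\big\|=O(\varepsilon).\tag{4}$$

Now apply Lemma 3 to $G_\kappa$, and put $\eta=1/\kappa$. The band $\{a\}$ gives an $(a,1+\eta)$-frame $(Y'_i)$. The band $\{b,c\}$ gives prices $Y''_i$ with $\Delta(Y'_1)\approx\Delta(Y''_1)$.

Choose $Z$ with visible part $\sigma^\kappa$ and $W(Z)=h_P(\sigma^\kappa)$. It is neutral. By (T1) and distributivity, the prices $Y''_i\wedge Z$ form a $(b,1)$-frame, and the prices $Y''_i\vee Z$ form a $(c,\eta)$-frame. Modularity gives
$$\Delta(Y'_1)\approx\Delta(Y_1'')\approx\Delta(Y''_1\wedge Z)+\Delta(Y''_1\vee Z).$$
Together with (4), this yields
$$\sum_{\nu\ \mathrm{polymatroidal}}\|R_\eta\mu_\nu\|=O(\varepsilon)\qquad\text{for }\eta=1\text{ and for }\eta=1/k .$$
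We sum Lemma 4 over the polymatroidal blocks with $\eta=1/k$, and add the small components. This gives $1\le\|\mu\|\le O(\varepsilon)(1+2k+N/k)$. $\square$

## 5. Quasi-polymatroids that pass the test

The test is passed by a linear matroid of infinite size. Let $\mathsf a_t,\mathsf b_t,\mathsf c_t$ $(t\ge1)$ be a basis of a real vector space. For $\kappa\in\{1,k\}$, let $\mathsf e^\kappa_1,\mathsf e^\kappa_2,\dots$ be the sequence
$$\mathsf b_1,\dots,\mathsf b_\kappa,\ \mathsf c_1,\ \mathsf b_{\kappa+1},\dots,\mathsf b_{2\kappa},\ \mathsf c_2,\ \dots$$
To the rows we attach the vectors
$$z_{a,t}=\mathsf a_t,\quad z_{b,t}=\mathsf b_t,\quad z_{c,t}=\mathsf c_t,\quad z_{d_0,t}=\mathsf a_t+\mathsf b_t+\mathsf c_t,\quad z_{d_\kappa,t}=\mathsf a_t+\mathsf e^\kappa_t .$$
Let $U$ be a space of dimension $m-1$, with vectors $\xi_1,\dots,\xi_m$ any $m-1$ of which form a basis. For a nonnegative integer price $p$, put
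$$r(p)=\dim\operatorname{span}\{z_{s,t}\otimes\xi_i:\ 1\le t\le p_{si}\}.$$
The function $r$ is monotone and submodular.

**Lemma 5.**

(a) *For a test bundle $x$, the vectors $z_{s,t}\otimes\xi_i$ with $x_{si}=1$ and $t\ge1$ are linearly independent. Hence $r(p)\ge p(x)$ for all $p$.*

(b) *If $(p,x)$ is a test pair and $\tau$ is a positive multiple of $k$, then $r(\tau p\vee\mathbf 1)\le\tau p(x)$.*

**Proof.** (a) The bundle uses $m-1$ columns. Its rows are three of $a,b,c,d_0$, or $\{b,c,d_\kappa\}$, or $\{a,d_\kappa\}$. In each case the vectors $z_{s,t}$ of these rows are independent.

(b) Let $\pi$ be the base price of the grid. Let $\mathcal Z_\tau$ be the span of the $z_{s,t}$ with $s\in\{a,b,c\}$ and $t\le\tau\pi_s$. Its dimension is $\tau\omega(\ell-1)$. It contains $z_{s,t}$ for $t\le\max(\tau\pi_s,1)$ in every row $s$. So at the price $\tau\pi\vee\mathbf 1$ all the vectors lie in $\mathcal Z_\tau\otimes U$, which has dimension $\tau\omega(\ell-1)(m-1)$.

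Doubling a band adds at most $\tau\omega(m-1)$ to the dimension. Doubling the row $b$ adds at most $\tau(m-1)$. Doubling the column $i$ adds only vectors of $\mathcal Z_{2\tau}\otimes\xi_i$, hence at most $\tau\omega(\ell-1)$. In each case the sum is $\tau p(x)$. $\square$

We first take $k=1$, so that there are $5m$ goods, and define
$$P_m=\{x\ge0:\ p(x)\le r(p)\ \text{ for all }p\in\{1,2,4\}^I\}.\tag{5}$$

**Proposition 2.** *$P_m$ is a down-monotone quasi-polymatroid, and it passes the test for $k=1$ with error $0$.*

**Proof.** Clearly $P_m$ is a down-monotone polytope. It contains the test bundles by Lemma 5(a). For a test pair we have $p\vee\mathbf 1\in\{1,2,4\}^I$. So Lemma 5(b) gives $h_{P_m}(p)\le r(p\vee\mathbf 1)\le p(x)$.

We claim that
$$r(2p)=2r(p)\qquad\text{for }p\in\{1,2,4,8,\dots\}^I.\tag{6}$$
Regard $2t-1$ and $2t$ as the children of the index $t\ge2$. The vector $z_{d_1,t}$ is $\mathsf a_t$ plus the $\mathsf b$-vector or the $\mathsf c$-vector of the parent, according as $t$ is odd or even. All other vectors involve a single index.

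At the price $p$, the vectors of index $1$ span a space of dimension $3(m-1)$. Modulo this space, what remains is the configuration on the binary tree with root $2$, where $z_{d_1,2}\equiv\mathsf a_2$. The good $(s,i)$ contributes the first $\log_2p_{si}$ generations of this tree.

At the price $2p$, the vectors of indices $1$ and $2$ span a space of dimension $6(m-1)$. Modulo this space, there remain two independent copies of the same configuration, on the trees with roots $3$ and $4$. Hence $r(2p)-6(m-1)=2\,(r(p)-3(m-1))$, which is (6).

By (6), $r$ extends to a submodular function on $D=\{2^j:j\in\mathbb Z\}^I$ with $r(2p)=2r(p)$. The hyperplanes $p_g=2^jp_{g'}$ cut the open orthant into simplicial cones. Each cone is spanned by vectors $v^0,\dots,v^{n-1}\in D$, where $n=5m$ and each vector is obtained from the preceding one by doubling one new coordinate. Let $V$ be linear on each cone and equal to $r$ on its generators.

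Since also $V(2v^0)=r(2v^0)$, the restriction of $V$ to a box $[v,2v]$ with $v\in D$ is the Lovász extension of the values of $r$ at its vertices. So $V$ is convex and submodular on every such box [10]. Every positive price has a positive multiple in the interior of such a box. By homogeneity, $V$ is convex and submodular near every point, and therefore on the whole open orthant.

The cone $\mathcal C=\{p\ge0:p_g\le4p_{g'}\text{ for all }g,g'\}$ is a sublattice. It is a finite union of the above cones, and their generators are multiples of vectors in $\{1,2,4\}^I$. So $V$, taken to be $+\infty$ outside $\mathcal C$, is the support function of the polyhedron given by (5) without the constraint $x\ge0$. By duality,
$$h_{P_m}(p)=\min\{V(p'):\ p'\in\mathcal C,\ p'\ge p\}.$$
Taking the join and the meet of two minimizers shows that this function is submodular. We conclude by (F1). $\square$

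**Proof of Theorem 1(a).** An $\varepsilon$-approximation of $P_m$ passes the test with error $6m\varepsilon$. By Proposition 1, $6mC_m\varepsilon(1+N)\ge1$. $\square$

**Proof of Theorem 2(b).** Take $k=\lceil\sqrt N\rceil+1$. Then there are $6m$ goods, and $k+N/k\le4\sqrt N$.

For a large integer $T$, put $H_T=\sum_{t\le T}1/t$. Consider the polytope of independent sets of the vectors $z_{s,t}\otimes\xi_i$ with $t\le T$. Let $P^T$ be its image under the packing map which sends the element $(s,i,t)$ to $1/(tH_T)$ units of the good $(s,i)$. This image is down-monotone. It is a quasi-polymatroid by (F1), and it contains the test bundles by Lemma 5(a).

By (F2), for $p\ge0$,
$$h_{P^T}(p)=\frac1{H_T}\int_0^\infty r\big(\lfloor p/v\rfloor\wedge T\mathbf 1\big)\,dv .$$
Let $(p,x)$ be a test pair. The integrand vanishes for $v>4$, and it never exceeds $6mT$. It is also at most $(1/v+k)\,p(x)$, by Lemma 5(b) applied to the least multiple of $k$ that is at least $1/v$. Splitting the integral at $v=1/T$, we find
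$$h_{P^T}(p)\le\frac{6m+(\ln(4T)+4k)\,p(x)}{H_T}.$$
The right-hand side tends to $p(x)$ as $T\to\infty$. Fix $T$ so that $P^T$ passes the test with error $\varepsilon_0=1/(16C_m\sqrt N)$.

If $\varepsilon\le1$, an $\varepsilon$-approximation of $P^T$ passes the test with error $6m\varepsilon+2\varepsilon_0$. When it is of type $(N,m)$, Proposition 1 gives $24mC_m\varepsilon\sqrt N\ge1/2$. The case $\varepsilon>1$ is covered by taking $\gamma_m\le1$. $\square$

## 6. Approximation by polymatroids

The proof of Proposition 1 suggests how to approximate: the polymatroid should be spread evenly over many scales of prices. We do this with the usual encoding of a submodular function on a product of chains by a set function (see, for instance, [1]).

Let $P$ be a down-monotone quasi-polymatroid. On $\mathbb R^I_+$ the function $h=h_P$ is monotone, sublinear and submodular. Fix $\lambda>1$ and $K\ge1$. For $S\subset I\times\{1,\dots,K\}$, let $p^S_i$ be the largest $\lambda^j$ with $(i,j)\in S$, or $0$ if there is none. We have $p^{S\cup S'}=p^S\vee p^{S'}$ and $p^{S\cap S'}\le p^S\wedge p^{S'}$. So $\rho(S)=h(p^S)$ is monotone and submodular.

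Put $\Lambda=K(1-1/\lambda)$. Let $P'$ be the image of the polymatroid $\{y\ge0:y(S)\le\rho(S)\}$ under the packing map which sends $(i,j)$ to $\lambda^{-j}/\Lambda$ units of the good $i$. It is down-monotone.

Write $[s]$ for the largest of the numbers $0,\lambda,\dots,\lambda^K$ that does not exceed $s$, and apply this to vectors coordinatewise. By (F2),
$$h_{P'}(p)=\frac1\Lambda\int_0^\infty h([p/t])\,dt\qquad(p\ge0).\tag{7}$$
For $1\le j\le K$ we have $[s/t]=\lambda^j$ on the interval $s\lambda^{-j-1}<t\le s\lambda^{-j}$. Hence $\int_0^\infty[s/t]\,dt\ge\Lambda s$. As $h$ is sublinear and monotone, (7) gives $h_{P'}\ge h$ on nonnegative prices. Thus $P\subset P'$.

**Proof of Theorem 2(a).** Discard the goods that vanish on $P$, and change units so that $h(\mathbf 1_{\{i\}})=1$ for every $i$. Let $p\ge0$ with $\max_ip_i=1$. Then $h(\mathbf 1)\le n\le n\,h(p)$.

The integrand in (7) vanishes for $t>1/\lambda$. It is at most $h(p)/t$, and also at most $n\lambda^Kh(p)$. Splitting the integral at $t=1/(n\lambda^K)$, we get
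$$\frac{h_{P'}(p)}{h(p)}\le\frac{1+\ln n+K\ln\lambda}{K(1-1/\lambda)}\le\lambda\Big(1+\frac{1+\ln n}{K(\lambda-1)}\Big).$$
It remains to take $\lambda=1+\sqrt{(1+\ln n)/K}$. $\square$

**Proof of Theorem 1(b).** Take $P=P_m$ and $\lambda=2$, so that $\Lambda=K/2$. By (5), it suffices to bound $h_{P'}(p)/h(p)$ for $p\in\{1,2,4\}^I$. We rescale $p$ by a power of $2$ so that its largest coordinate is $1$.

The integrand in (7) vanishes for $t>1/2$. For $2^{-j-1}<t\le2^{-j}$ we have $[p/t]\le2^jp$. So each of the intervals with $j=1,\dots,K$ contributes at most $h(p)/2$. The interval $t\le2^{-K-1}$ contributes at most $h(\mathbf 1)/2\le2h(p)$. Hence $h_{P'}(p)\le(1+4/K)\,h(p)$. $\square$

**Remarks.**

(1) The proof of Theorem 2(a) does not use that $h$ is polyhedral. It applies to every monotone submodular norm in the sense of [13]. On the orthant, such a norm is thus approximated by the Lovász extension of a set function, evaluated on rescaled copies of the coordinates.

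(2) The polytope in Theorem 2(b) depends on $N$, whereas $P_m$ does not. We do not know whether the dimensions $15$ and $18$, obtained for $m=3$, can be lowered.

(3) Corollary 1 concerns concave functions, as do Theorems 1 and 2 of [4]. Gross substitution for the restriction of such a function to the integer points is a stronger requirement [4, Example 6], and we do not claim it for our example.
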